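# The Largest Gain over Time-Division for Covert Communication over Discrete Memoryless Broadcast Channels, to Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends independent messages to $N$ receivers over a discrete memoryless broadcast channel while hiding the transmission from a warden. We assume that the no-input symbol is not redundant, that every output distribution is absolutely continuous with respect to the one under no input, and that the secret key may be arbitrarily long. Tan and Lee showed that time-division is optimal for a class of such channels with two receivers. They asked what happens outside this class and with more receivers. We determine, up to a universal constant factor, how much time-division can lose. Suppose that there are $K$ symbols besides the no-input symbol, and that $N_m$ receivers have covert capacity in $[2^m,2^{m+1})$. Then the supremum of the gain over time-division, among channels with the given covert capacities, is of order $\sum_m K\log(1+N_m/K)$. For binary inputs and equal covert capacities it is therefore $\Theta(\log N)$, whereas the corresponding gain without covertness is at most $2$. The lower bound comes from explicit channels with at most five outputs per receiver. The upper bound needs no ordering of the receivers.

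## I. Introduction

In covert communication, a transmitter must reach its receivers while a warden remains unable to tell whether anything was sent. Over most memoryless channels only $\Theta(\sqrt n)$ nats can be sent in $n$ channel uses [1]. The best constant in this square root law is the covert capacity [2], [3].

Tan and Lee [4] studied the broadcast channel (BC) with a warden. If the receivers have covert capacities $L_j^*$, time-division achieves the throughputs that satisfy $\sum_j L_j/L_j^*\le1$. For two receivers with $L_1^*\ge L_2^*$, they proved that no code does better provided that
$$I(X;Y_1)/L_1^*\le I(X;Y_2)/L_2^*\quad\text{for every input distribution.}\tag{1}$$
They left open the channels that violate (1), as well as general channels with more than two receivers.

This paper asks how much of their theorem survives when both restrictions are removed. We seek the smallest $G$ for which $\sum_jL_j/L_j^*\le G$ holds on every channel with a given input alphabet and given covert capacities.

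### A. Related Work

Tan and Lee also found time-division optimal for binary symmetric and Gaussian BCs, and noted that this extends to any number of receivers. Steinberg and Wigger [5] determined the covert capacity region of degraded two-receiver BCs and showed that time-division can be suboptimal. They measured the improvement by the maximum of $L_1/L_1^*+L_2/L_2^*$, which reaches $1.0178$ in their binary-input examples. In [6] they evaluated Marton's inner bound for two receivers under the covertness constraint. We know of no earlier upper bound on the gain for general channels that is sublinear in $N$. Nor do we know of an example with a fixed input alphabet and equal covert capacities whose gain is unbounded.

Without a warden, Beigi [7] characterized the optimality of time-division for two receivers under a support assumption. Lapidoth, Telatar and Urbanke [8] treated degraded wide-band BCs. Jindal and Goldsmith [9] bounded the gain over time-division for multi-antenna Gaussian BCs.

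### B. Main Contribution

For the channels described in Section II and an unrestricted key, we determine $G$ within a universal constant factor. The result covers every number of receivers, every input alphabet size and every vector of positive covert capacities (Theorem 2). The converse rests on a finite-blocklength bound on the joint entropy of everything that the receivers decode (Theorem 3).

The proofs use several existing ideas. Our codes are a many-layer form of superposition coding with randomized time-division [10]. We compare channels by the concavity and $\chi^2$ criteria for the less noisy order [11], [12]. The sets that we attach to the receivers resemble maximal decodable subsets in multiple access [13], and we bound a likelihood through overlaps as is done for planted models [14]. Averaging over orderings to share a nested cost is familiar from the Shapley value [15].

### C. Intuition Behind the Main Result

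Call a nonzero input a *pulse*. Build a codeword as the coordinatewise product of several sparse binary sequences, called *layers*. A detector with a suitable false-alarm probability spends almost all of its capacity on one layer, provided that its receiver also decodes the earlier layers.

Take two receivers of covert capacity $1$. Receiver 1 spends half of its capacity on layer 1 and half on layer 3. Receiver 2 spends all of its capacity on layer 2. Let both decode a message $v_0$, and let only receiver $j$ decode $v_j$. Use each of the following assignments for half of the pulses.

| | Layer 1 | Layer 2 | Layer 3 |
|---|---|---|---|
| First assignment | $v_0$ | $v_2$ | idle |
| Second assignment | $v_0$ | $v_0$ | $v_1$ |

The messages $v_0,v_1,v_2$ then have throughputs $\frac12,\frac14,\frac12$, which sum to $\frac54$. With $N$ receivers, we order the layers as $1,\dots,N,N,\dots,1$ and give one message to each dyadic interval of receivers. Each of the $\log_2N$ interval lengths contributes a constant.

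For the converse, think of a receiver as using a pulse when it sees that pulse sharply enough. We couple the channels so that these events are nested. Whenever the receiver with the $r$-th largest event uses a pulse, at least $r$ receivers use it, so that receiver is charged at most a fraction $1/r$ of the pulse's information. Summing over $r$ gives a logarithm.

### D. Paper Outline

Section II gives the model and Section III the results. Sections IV and V prove the upper and lower bounds. Section VI lists open questions. The Appendix proves a channel comparison lemma.

### E. Notation

Logarithms are natural unless a base is shown, and $[N]=\{1,\dots,N\}$. We write $I(P,W)$ for the mutual information across a channel $W$ with input distribution $P$. Other notation follows [16].

## II. Problem Formulation

The input alphabet is $\{0,1,\dots,K\}$, where $0$ is the no-input symbol. All output alphabets are finite. On input $x$, receiver $j\in[N]$ has output distribution $W_{j,x}$ and the warden has output distribution $Q_x$. Put $D_j(x)=D(W_{j,x}\|W_{j,0})$. We call the BC *admissible* if

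1. $Q_x\ll Q_0$ and $W_{j,x}\ll W_{j,0}$ for all $j$ and $x$;
2. $Q_0$ is not in the convex hull of $Q_1,\dots,Q_K$;
3. every receiver has $D_j(x)>0$ for some $x$.

The first two assumptions are those of [4]–[6]. The third excludes useless receivers.

**Definition 1.** Fix $\delta>0$. A code of length $n$ has uniform messages $M_j\in\mathcal M_j$ and a uniform key $S$ on a finite set of any size, all independent. The encoder maps them to $X^n$, and receiver $j$ estimates $M_j$ from $(Y_j^n,S)$. The warden's observation must satisfy $D(P_{Z^n}\|Q_0^{\times n})\le\delta$. The *covert capacity region* $\mathcal L_\delta$ is the closure of the set of $(L_1,\dots,L_N)\in\mathbb R_+^N$ for which some sequence of codes has vanishing average error probability and
$$\liminf_{n\to\infty}\frac{\log|\mathcal M_j|}{\sqrt{n\delta}}\ge L_j,\qquad j\in[N].$$

For $\mathbf k\in\mathbb R^K$, define
$$\|\mathbf k\|^2=\frac12\sum_{z:\,Q_0(z)>0}\frac{\big(\sum_xk_x(Q_x(z)-Q_0(z))\big)^2}{Q_0(z)}.$$
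We use the point-to-point result in the following homogeneous form.

**Theorem 1** ([2], [3]; see [4, Theorem 1]). *In an admissible BC, the covert capacity of receiver $j$ is*
$$L_j^*=\max\Big\{\sum_{x=1}^Kk_xD_j(x):\ \mathbf k\in\mathbb R_+^K,\ \|\mathbf k\|\le1\Big\}.\tag{2}$$

**Definition 2.** The *gain* of an admissible BC is the maximum of $\sum_jL_j/L_j^*$ over $\mathcal L_\delta$. For $\mathbf L^*\in(0,\infty)^N$, let $G_K(\mathbf L^*)$ be the supremum of the gain over admissible BCs with input alphabet $\{0,\dots,K\}$ and covert capacities $\mathbf L^*$.

The gain is the least factor by which the time-division region must be dilated to contain $\mathcal L_\delta$. It always lies in $[1,N]$.

## III. Main Results

### A. The Largest Gain over Time-Division

The *$m$-th octave* is the set of receivers with $2^m\le L_j^*<2^{m+1}$. Let $N_m$ be its size, and put
$$\Psi_K(\mathbf L^*)=\sum_{m\in\mathbb Z}K\log\Big(1+\frac{N_m}K\Big).$$

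**Theorem 2.** *For all $K,N\ge1$, $\delta>0$ and $\mathbf L^*\in(0,\infty)^N$,*
$$\frac1{136}\,\Psi_K(\mathbf L^*)\le G_K(\mathbf L^*)\le4600\,\Psi_K(\mathbf L^*).$$
*The lower bound holds even if each receiver has at most five output symbols.*

**Corollary 1.** *For binary inputs and $N\ge2$ receivers with equal covert capacities,*
$$\max\Big\{\frac54,\ \frac18\log_2(N+1)\Big\}\le G_1(\mathbf L^*)\le2300\log(N+1).$$

### B. An Information Inequality

The upper bounds follow from an inequality that does not involve the warden and allows dependent messages.

**Theorem 3.** *Assume that $W_{j,x}\ll W_{j,0}$ for all $j,x$. Let $(S,M_1,\dots,M_N,X^n)$ be any finite-valued random variables, and let $Y_j^n$ be the output of channel $j$ on input $X^n$. Let $k_x$ be the expected number of occurrences of $x$ in $X^n$. If $B>0$ satisfies $\sum_xk_xD_j(x)\le B$ for every $j$, then*
$$H(M_1,\dots,M_N|S)\le\sum_{j=1}^NH(M_j|Y_j^n,S)+2300\,BK\log\Big(1+\frac NK\Big)+N\log(n+1).$$

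### C. Remarks on the Main Theorem

1. An octave with at most $K$ receivers contributes an amount proportional to its size. Beyond that, its contribution grows only logarithmically. For a fixed input alphabet and covert capacities within a fixed ratio, the conclusion of [4] therefore holds on all admissible BCs up to a factor $O(\log N)$, and this order cannot be improved.

2. Covertness can make time-division much worse than it is in ordinary broadcasting. Consider a binary-input BC with no warden whose receivers all have capacity $C$. Its sum capacity is at most $2C$.

   To see this, let a receiver have rows $W_0,W_1$, and put $\beta=\sum_y\sqrt{W_0W_1}$ and $W_p=(1-p)W_0+pW_1$. By Cauchy–Schwarz,
$$p(1-p)\sum_y\frac{(W_1-W_0)^2}{W_p}=1-\sum_y\frac{W_0W_1}{W_p}\le1-\beta^2.$$
   By the concavity criterion [11], the erasure channel with erasure probability $\beta^2$ is less noisy than this receiver. The less noisy order tensorizes, so the sum rate is at most $\max_j(1-\beta_j^2)\log2$. The binary entropy is at most $2\sqrt{p(1-p)}\log2$, which gives $C\ge(1-\beta_j)\log2$ and proves the claim.

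3. We have not optimized the constants. The upper bound improves on the trivial bound $N$ only when some $N_m/K$ is large.

4. The upper bound holds for every key length. The lower bound uses a long key, as do the main theorem of [4] and the results of [5], [6].

## IV. Proofs of the Upper Bounds

### A. Preliminaries

A *list channel* draws a label independently of its input. The label determines *precisions* $w_1,\dots,w_K\ge0$. The output consists of the label and a list $\Lambda\subseteq[K]$. The list contains the input if the input is nonzero, and it contains each other $x\in[K]$ independently with probability $e^{-w_x}$. The relative entropy between the outputs under $x$ and under $0$ is $\mathbb Ew_x$. Lowering the precisions degrades the channel, since false symbols can be added to the list.

Given $T\ge1$ and $\mu_1,\dots,\mu_K>0$, define for $u\in(0,1)$
$$\bar\tau_x(u)=\min\Big\{T,\frac{3\mu_x}u\Big\}\mathbf 1\{u\le3\mu_x\}+2\log\Big(\frac{6000\,T\mu_x}u\Big)\mathbf 1\{u\le400\mu_x\}.$$
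Direct integration gives
$$\int_0^1\bar\tau_x\le3\mu_x(1+\log T)+800\mu_x\big(1+\log(15T)\big)\le\mu_x(803\log T+2970).\tag{3}$$

We use two kinds of auxiliary channel. All labels are uniform on $(0,1)$.

- The *common channel* consists of two independent uses of the list channel with a single label $U$ and precisions $\bar\tau_x(U)$.
- A *private channel* is a list channel with independent labels $U_1,\dots,U_K$ and precisions $\tau_x(U_x)$, where each $\tau_x$ is a nonincreasing step function.

**Lemma 1.** *Let $W$ be a channel with finite output $Y$ whose divergences $D(x)=D(W_x\|W_0)$ satisfy $\sum_xD(x)/\mu_x\le1$. There is a private channel with*
$$\int_0^1\tau_x\le6D(x),\qquad\Pr\{\tau_x(U_x)>0\}\le\frac{3D(x)}T,\tag{4}$$
*for which the following holds. If $\tilde Y$ consists of conditionally independent outputs of this channel and the common channel, then for every Markov chain $M-X-(Y,\tilde Y)$,*
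$$I(M;Y)\le I(M;\tilde Y)+\frac{1+\log T}T\,\mathbb ED(X).\tag{5}$$

The proof is in the Appendix. The point of the lemma is that the common channel does not depend on $W$, while the private channel is rarely active.

### B. Proof of Theorem 3

Put $T=N/K$. Since $I(M_j;Y_j^n|S)\le\sum_xk_xD_j(x)\le B$, the inequality always holds with $NB=BKT$ as its middle term. This settles the case $T\le20000$, where $T\le2300\log(1+T)$. Assume from now on that $T>20000$.

#### 1) Reduction to list channels

Discard the symbols with $k_x=0$, and put $\mu_x=B/k_x$ for the others. Lemma 1 applies to every receiver $j$ and gives functions $\tau_{j,x}$.

Let $J$ be the output of $n$ uses of the common channel on $X^n$. Give each point $p=(i,x)$, where $i\in[n]$ and $x$ is a nonzero symbol, a fresh uniform label $U_p$. *All $N$ private channels use these same labels.* Write $\tau_j(p)=\tau_{j,x}(U_p)$ and $\tau_j(E)=\sum_{p\in E}\tau_j(p)$.

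The pulses are the points $(i,X_i)$ with $X_i\ne0$. Let $A_j$ be the set of pulses with $\tau_j(p)>0$. The lists of private channel $j$ form the set
$$\Lambda_j=A_j\cup\Xi_j,$$
where, given the labels, $\Xi_j$ contains each point $p$ independently with probability $e^{-\tau_j(p)}$ and is independent of everything else. Let $V=(S,J,(U_p)_p)$.

Replace the outputs $Y_{j,1},\dots,Y_{j,n}$ by the auxiliary outputs one at a time. At each step, apply (5) conditionally on $S$ and the other $n-1$ outputs. This yields
$$H(M_j|\Lambda_j,V)\le H(M_j|Y_j^n,S)+\frac{B(1+\log T)}T.\tag{6}$$
By (3) and (4),
$$I(M_1,\dots,M_N;V|S)\le I(X^n;J|S)\le BK(1606\log T+5940),\tag{7}$$
$$\sum_j\mathbb E|A_j|\le\frac{3NB}T=3BK.\tag{8}$$

#### 2) A set of pulses for each receiver

For a set $E$ of points, let
$$q_j(E)=\Pr\{A_j\supseteq E\mid V,M_j,|A_j|\}.$$
This function depends on the private labels only through the set $\{p:\tau_j(p)>0\}$. Let $E_j$ maximize
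$$\tau_j(E)+\log q_j(E)\quad\text{over }E\subseteq A_j,\tag{9}$$
with ties broken by a fixed order on sets.

**Lemma 2.** *If $F\subseteq E_j$ is a function of $(V,X^n,M_1,\dots,M_N)$, then*
$$H(M_j,E_j|F,V)\le H(M_j|\Lambda_j,V)+\mathbb E\tau_j(E_j\setminus F)+3\log2\cdot\mathbb E|A_j|+\log(n+1).$$

*Proof.* Drop the index $j$. Put $V'=(V,M,|A|)$, and let $P$ be the conditional law of $A$ given $V'$. The law of $a\cup\Xi$ has density $e^{\tau(a)}\mathbf 1\{a\subseteq\Lambda\}$ with respect to the law of $\Xi$. Hence
$$\begin{aligned}I(A;\Lambda|V')&=\mathbb E\Big[\tau(A)-\log\sum_aP(a)e^{\tau(a)}\mathbf 1\{a\subseteq A\cup\Xi\}\Big]\\&\ge\mathbb E\Big[\tau(A)-\log\sum_aP(a)e^{\tau(a\cap A)}\Big],\end{aligned}$$
by Jensen's inequality over $\Xi$. Grouping the terms by $a\cap A$ and using (9), the last sum is at most
$$\sum_{E'\subseteq A}q(E')e^{\tau(E')}\le2^{|A|}q(E)e^{\tau(E)}.$$
Given $V'$, the function $2^{-|A|}q$ is a probability distribution on sets. So $H(E|V')\le\mathbb E\log(2^{|A|}/q(E))$. Since $|A|$ is a function of $A$ with at most $n+1$ values, we obtain
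$$I(A;\Lambda|V,M)\ge\mathbb E\tau(A\setminus E)+H(E|V,M)-2\log2\cdot\mathbb E|A|-\log(n+1).\tag{10}$$

In the other direction, for fixed $F\subseteq A$, the relative entropy between the laws of $A\cup\Xi$ and $F\cup\Xi$ is $\tau(A\setminus F)$. Thus
$$I(A;\Lambda|V)\le H(F|V)+I(A;\Lambda|F,V)\le H(F|V)+\mathbb E\tau(A\setminus F).\tag{11}$$

The left side of (11) minus that of (10) equals $I(M;\Lambda|V)$. Rearranging gives
$$H(M,E|V)-H(F|V)\le H(M|\Lambda,V)+\mathbb E\tau(E\setminus F)+2\log2\cdot\mathbb E|A|+\log(n+1).$$
Finally, $H(M,E|F,V)$ exceeds the left side by $H(F|M,E,V)$. This is at most $\log2\cdot\mathbb E|A|$, because $F\subseteq E\subseteq A$. ∎

#### 3) Averaging over orderings

Fix an ordering $\prec$ of the receivers, and put $F_j=E_j\cap\bigcup_{j'\prec j}E_{j'}$. Then
$$F_j\subseteq\Big\{p\in\bigcup_{j'\prec j}E_{j'}:\tau_j(p)>0\Big\}\subseteq A_j.$$
The middle set is determined by $V$ and $(E_{j'})_{j'\prec j}$. Given these, $F_j$ therefore has entropy at most $\log2\cdot\mathbb E|A_j|$. Apply the chain rule to the pairs $(M_j,E_j)$, followed by Lemma 2 and (8):
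$$H(M_1,\dots,M_N|V)\le\sum_jH(M_j|\Lambda_j,V)+\sum_j\mathbb E\tau_j(E_j\setminus F_j)+9BK+N\log(n+1).\tag{12}$$

The sets $E_j$ do not depend on the ordering. Let $\nu(p)$ be the number of them that contain $p$. Averaged over all orderings, the second sum in (12) becomes
$$\mathbb E\sum_{\text{pulses }p}\ \sum_{j:\,p\in E_j}\frac{\tau_j(p)}{\nu(p)}.\tag{13}$$

Fix a point $p=(i,x)$. Condition on $S$, $J$, the messages, $X^n$ and all private labels except $U_p$, and suppose that $p$ is a pulse. The label $U_p$ is still uniform.

Suppose that $p\in E_j$ for some value of $U_p$, and decrease that value. Then $\tau_j(p)$ stays positive and does not decrease, so $A_j$ and $q_j$ do not change. In (9), all sets containing $p$ gain the same nonnegative amount, and the other sets keep their scores. Hence $p$ remains in $E_j$. The values of $U_p$ for which $p\in E_j$ therefore form an initial interval of $(0,1)$.

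List the receivers as $j_1,j_2,\dots$ so that these intervals decrease. Then $p\in E_{j_r}$ implies $\nu(p)\ge r$. By (4) and $D_j(x)\le\mu_x$, the conditional mean of the inner sum in (13) is at most
$$\sum_{r=1}^N\frac{6D_{j_r}(x)}r\le6\mu_x(1+\log T)+\frac6T\sum_jD_j(x),$$
where we split the sum at $r=T$. Multiplying by $k_x$ and summing over $x$ bounds (13) by $6BK(2+\log T)$.

#### 4) Completing the proof

Combining this bound with (6), (7) and (12) gives
$$H(M_1,\dots,M_N|S)\le\sum_jH(M_j|Y_j^n,S)+BK(1613\log T+5962)+N\log(n+1).$$
For $T>20000$ we have $1613\log T+5962\le2300\log(1+T)$. ∎

### C. Converse Proof of Theorem 2 and Corollary 1

Consider a sequence of codes as in Definition 1. The warden's average output distribution is $\bar Q=Q_0+\frac1n\sum_xk_x(Q_x-Q_0)$. As in [3], [4], the chain rule and convexity give $nD(\bar Q\|Q_0)\le\delta$. Thus $\bar Q\to Q_0$, and a Taylor expansion gives $D(\bar Q\|Q_0)=(1+o(1))\|\mathbf k\|^2/n^2$. By (2),
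$$\sum_xk_xD_j(x)\le L_j^*\|\mathbf k\|\le(1+o(1))L_j^*\sqrt{n\delta}.$$

Apply Theorem 3 to the receivers of octave $m$, with $B=2^{m+1}\sqrt{n\delta}$ and $n$ large. By Fano's inequality, their throughputs sum to at most $2300\cdot2^{m+1}K\log(1+N_m/K)$. Each of them has $L_j^*\ge2^m$, so summing over $m$ proves the upper bound in Theorem 2. For Corollary 1, take $B=(1+o(1))L_1^*\sqrt{n\delta}$ instead. ∎

## V. Proofs of the Lower Bounds

### A. Schedules and Layered Channels

Consider a set of receivers with prescribed numbers $L_j^*$. A *layer sequence* is a finite sequence of layers $l=1,\dots,\bar l$. Each layer has an owner among the receivers and a weight $w_l>0$, and the layers owned by $j$ have total weight $L_j^*$.

A *schedule* on a layer sequence has finitely many messages. A message $v$ has a rate $R_v\ge0$, a set of receivers called its *audience*, and one *addressee* in that audience. The schedule also has a random map $\pi$ that assigns to each layer either a message or the value "idle". We require the following.

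- **(S1)** The owner of a non-idle layer $l$ is in the audience of $\pi(l')$ for every non-idle $l'\le l$.
- **(S2)** If $j$ is in the audience of $v$, then $R_v\le\sum_{l\text{ owned by }j}w_l\Pr\{\pi(l)=v\}$.

The *load* of a schedule is $\sum_vR_v$. Its *value* is $\sum_vR_v/L^*_{j(v)}$, where $j(v)$ is the addressee of $v$.

Schedules on the same layers can be mixed. We keep their messages distinct, pick one schedule at random, and multiply its rates by its probability. Loads and values are then averaged. We may also add new receivers whose layers come last and are always idle.

**Lemma 3.** *Partition $[N]$ into $K$ groups, some possibly empty, and give each group a schedule. Then $G_K(\mathbf L^*)$ is at least $\sqrt{(K+1)/(2K)}$ times the sum of their values. If each receiver owns at most two layers, channels with five outputs per receiver suffice.*

*Proof.* *The warden.* Let $Q_0$ be uniform on $K+1$ symbols. The zero-sum vectors on these symbols form a $K$-dimensional space. For small $\epsilon>0$ we can therefore choose $Q_1,\dots,Q_K$ so that
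$$\|\mathbf k\|^2=\epsilon^2\,\mathbf k^{\mathsf T}\Big(\mathbf I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{K+1}\Big)\mathbf k.$$
The matrix is positive definite, so $0$ is not redundant. Its inverse is $\mathbf I+\mathbf 1\mathbf 1^{\mathsf T}$. Hence the maximum of $k_x$ subject to $\|\mathbf k\|\le1$ is $1/c$, where $c=\epsilon/\sqrt2$, and it is attained at a nonnegative vector. Also $\|\kappa\mathbf 1\|=1$ for $\kappa=\epsilon^{-1}\sqrt{(K+1)/K}$.

*The receivers.* Fix $\eta\in(0,1)$. For the layers of group $x$, choose $t_1>\dots>t_{\bar l}>t_{\bar l+1}=0$ such that each $e^{-t_l}$ is rational and
$$t_{l+1}+2\le\eta t_l,\qquad\sum_lcw_l/t_l\le1.$$
The channel to a receiver $j$ of this group selects at most one layer owned by $j$, choosing $l$ with probability $cw_l/t_l$. If it selects none, it outputs an erasure. Otherwise it outputs $l$ and a bit. The bit is $1$ on input $x$ and is $\mathrm{Bern}(e^{-t_l})$ on every other input. Thus $D_j(x)=cL_j^*$, and $D_j$ vanishes elsewhere. By (2), the covert capacity of receiver $j$ is $L_j^*$.

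*The code for group $x$.* The code runs over a sequence of slots. In each slot we draw $\pi$ and use independent bits $\xi_l\sim\mathrm{Bern}(e^{t_{l+1}-t_l})$. The transmitter sends $x$ if all the bits are $1$, which has probability $e^{-t_1}$, and sends $0$ otherwise.

Each message has an independent i.i.d. codebook whose symbols are vectors of such bits. The bit $\xi_l$ is read from the codeword of the message $\pi(l)$. The codebooks, the maps $\pi$ and the bits of idle layers are part of the key.

Receiver $j$ decodes the messages whose audience contains $j$, and treats the other codewords as noise. We apply the multiple-access coding theorem for i.i.d. codebooks [16, Ch. 4]. It says that decoding succeeds if every nonempty set $\mathcal V$ of these messages has total rate below the mutual information between their symbols and $Y_j$, given $\pi$, the idle bits and the symbols of the other decoded messages.

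Given $\pi$, expand this mutual information by the chain rule in the order of the layers. Keep only the terms of layers $l$ that $j$ owns and that have $\pi(l)\in\mathcal V$. By (S1), such a term is conditioned on all earlier bits. By independence, it is at least $I(\xi_l;Y_j|\xi^{l-1})$.

The earlier bits are all $1$ and layer $l$ is selected with probability $e^{t_l-t_1}cw_l/t_l$. On this event the output bit is $1$ with probability $q\le2e^{-t_l}$. If also $\xi_l=1$, it is $1$ with probability $p\ge e^{-t_{l+1}}$. The binary relative entropy is at least $p(\log(p/q)-1)$, so
$$I(\xi_l;Y_j|\xi^{l-1})\ge e^{t_l-t_1}\frac{cw_l}{t_l}\cdot e^{t_{l+1}-t_l}\cdot e^{-t_{l+1}}(t_l-t_{l+1}-2)\ge(1-\eta)e^{-t_1}cw_l.$$
By (S2), the messages can be sent reliably at rates arbitrarily close to $(1-\eta)e^{-t_1}cR_v$ nats per slot.

*Covertness.* Independently at each channel use, the key selects at most one group. It gives the use to group $x$ as its next slot with probability $(1-o(1))e^{t_1}\kappa\sqrt{\delta/n}$, where $t_1$ is the parameter of that group. An empty group has $t_1=0$ and sends $x$ in each of its slots. If no group is selected, $0$ is sent.

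Averaged over the key, $X^n$ is i.i.d., and each nonzero symbol has probability $(1-o(1))\kappa\sqrt{\delta/n}$. Since $\|\kappa\mathbf 1\|=1$, the $o(1)$ term can be chosen so that the warden's relative entropy is at most $\delta$. The numbers of slots concentrate around their means. After an arbitrarily small perturbation all probabilities are rational, so a finite uniform key suffices.

Message $v$ thus attains throughput arbitrarily close to $(1-\eta)c\kappa R_v$. Since $c\kappa=\sqrt{(K+1)/(2K)}$, letting $\eta\to0$ completes the proof. ∎

### B. A Tree of Receivers

The next lemma adds receivers of similar strength to existing schedules without using additional pulses.

**Lemma 4.** *Let $\mathcal S_0,\dots,\mathcal S_{h-1}$ be schedules on one layer sequence, and let $(p_0,\dots,p_{h-1})$ be a probability vector. Take $2^{h-1}$ new receivers with $L_j^*\ge\lambda>0$. Suppose that for every $d$,*
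$$u_d:=p_d\,\mathrm{load}(\mathcal S_d)\le c_d:=(p_0+\dots+p_d)\lambda/8.$$
*Then there is a schedule of load $\sum_dc_d$ in which each new receiver owns two layers. The rate addressed to each old receiver is the same as in the mixture of the $\mathcal S_d$. The total rate addressed to the new receivers is $\sum_d(c_d-u_d)$.*

*Proof.* Number the new receivers $1,\dots,2^{h-1}$. Give each two layers of weight $L_j^*/2$, and append these to the old layers in the order
$$1,2,\dots,2^{h-1},\ 2^{h-1},\dots,2,1.$$
The dyadic intervals of new receivers form a binary tree with $2^d$ nodes at depth $d=0,\dots,h-1$. Write $j\wedge b$ for the smallest node that contains $j$ and $b$.

Give each node $I$ at depth $d$ its own copy of $\mathcal S_d$, with rates multiplied by $p_d2^{-d}$. Also give it one new message of rate $2^{-d}(c_d-u_d)$, addressed to any member of $I$. These messages form the *bundle* of $I$, whose total rate is $2^{-d}c_d$. Add all members of $I$ to the audience of every message in the bundle.

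To generate $\pi$, independently choose a depth $d$ with probability $p_d$, a uniform new receiver $b$, and a fair coin. Let $I$ be the node at depth $d$ that contains $b$. Assign the old layers according to the copy belonging to $I$.

- On heads, the first layer of each $j\in I$ with $j\le b$ carries the bundle of $j\wedge b$.
- On tails, the second layer of each $j\in I$ with $j\ge b$ carries the bundle of $j\wedge b$.

A layer that carries a bundle is assigned one of its messages, with probability proportional to rate. The other new layers are idle.

Both conditions still hold for the old receivers. For (S1) at a non-idle new layer owned by $j$, note that $j\in I$, so $j$ is in the audience of every message on the old layers. If an earlier non-idle new layer is owned by $j'$, then $j$ lies between $j'$ and $b$. Hence $j\in j'\wedge b$.

For (S2), let $j$ lie in a non-leaf node $I'$ at depth $d'$. A layer of $j$ carries the bundle of $I'$ when $d\le d'$, when $b$ lies in the half of $I'$ that does not contain $j$, and when the coin shows the appropriate side. This has probability $(p_0+\dots+p_{d'})2^{-d'}/4$. The layer has weight at least $\lambda/2$, so it supplies at least $2^{-d'}c_{d'}$, as required. If $I'$ is a leaf, the event $b=j$ already supplies $2^{-d'}\lambda/2$. ∎

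*Proof of the lower bound in Corollary 1.* Take $h=1+\lfloor\log_2N\rfloor\ge\log_2(N+1)$. Apply Lemma 4 with empty schedules, $p_0=1$ and $\lambda=L_1^*$. The resulting value is $h/8$. The table in Section I-C, with layer weights $(\frac12,1,\frac12)L_1^*$, is a schedule of value $5/4$. Lemma 3 with $K=1$ gives both bounds. ∎

### C. Combining the Octaves

**Lemma 5.** *A set of receivers with $n_m$ members in octave $m$ has a schedule of value at least $\frac1{96}\sum_m\log_2(1+n_m)$, with at most two layers per receiver.*

*Proof.* Keep either the even or the odd octaves, whichever contribute more to the sum. Index the nonempty ones by $s=1,2,\dots$ in increasing order. Let $\lambda_s$ be the lower endpoint of octave $s$, so that $\lambda_{s+1}\ge4\lambda_s$. If this octave has $n'$ members, put $h_s=1+\lfloor\log_2n'\rfloor\ge\log_2(1+n')$. Define
$$z_s=\sum_{r<s}h_r\lambda_r/\lambda_s,\qquad\text{so that}\qquad\sum_sz_s\le\frac13\sum_sh_s.$$

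We process the octaves in order, and accept octave $s$ if $z_s<h_s$. We maintain a mixture $\mathcal P$ whose first component is the all-idle schedule, followed by one component for each accepted octave. The component of octave $r$ satisfies two conditions:

- its load is at most $h_r\lambda_r/8$;
- its probability $\omega_r$ equals the total probability of the earlier components.

Initially $\mathcal P$ is the all-idle schedule.

Suppose that $s$ is accepted. Starting at $0$, lay out consecutive half-open intervals $\Delta_r$ of length $h_r\lambda_r/\lambda_s$, one for each previously accepted $r$ in increasing order. They cover $[0,z)$ for some $z\le z_s<h_s$.

Split $\mathcal P$ into levels $d=0,\dots,h_s-1$. Put the idle component in level $0$, and put the fraction $|\Delta_r\cap[d,d+1)|/|\Delta_r|$ of component $r$ in level $d$. Let $p_d$ be the probability of level $d$, and let $\mathcal S_d$ be the conditional mixture (all-idle if $p_d=0$).

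If $\Delta_r$ meets $[d,d+1)$, all earlier components lie in levels at most $d$, so $\omega_r\le p_0+\dots+p_d$. In the notation of Lemma 4 with $\lambda=\lambda_s$, this gives
$$u_d\le\sum_r\omega_r\,|\Delta_r\cap[d,d+1)|\,\frac{\lambda_s}8\le c_d\,\big|[0,z)\cap[d,d+1)\big|.$$
Lemma 4 therefore applies to $2^{h_s-1}$ receivers of octave $s$. Since $c_d=\lambda_s/8$ whenever $d+1>z$, the new receivers get total rate at least $(h_s-z)\lambda_s/8$. They have $L_j^*<2\lambda_s$, so the value of the new schedule exceeds that of $\mathcal P$ by at least $(h_s-z_s)/16$. Its load is at most $h_s\lambda_s/8$.

Replace $\mathcal P$ by the equal mixture of $\mathcal P$, with the new layers idle, and the new schedule. Both conditions are preserved, and the value grows by at least $(h_s-z_s)/32$. For a rejected octave this quantity is not positive. The final value is therefore at least
$$\frac1{32}\sum_s(h_s-z_s)\ge\frac1{48}\sum_sh_s\ge\frac1{96}\sum_m\log_2(1+n_m).$$
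Finally, give each unused receiver one idle layer. ∎

### D. Completing the Proof of Theorem 2

Divide each octave as evenly as possible among $K$ groups, and let $n_{m,x}$ be the size of the part in group $x$. Let $\phi$ be the piecewise linear function with $\phi(a)=\log_2(1+a)$ at the nonnegative integers. Its slope on $[a,a+1]$ is $\log_2(1+\frac1{a+1})\ge\frac1{a+1}$. Hence $\phi(t)\ge\log(1+t)$ for all $t\ge0$, and
$$\sum_x\log_2(1+n_{m,x})=K\phi(N_m/K)\ge K\log(1+N_m/K).$$
Lemmas 5 and 3 now give $G_K(\mathbf L^*)\ge\Psi_K(\mathbf L^*)/(96\sqrt2)\ge\Psi_K(\mathbf L^*)/136$. ∎

## VI. Conclusion and Future Work

For admissible BCs with an unrestricted key, we determined the worst-case loss of time-division up to a universal constant, as a function of the input alphabet size and the covert capacities. Three questions remain open.

1. For binary inputs and equal covert capacities, does $G_1/\log N$ converge, and to what?
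2. Is $5/4$ the exact worst case for two such receivers?
3. How short can the key be while the order of the lower bound is retained?

## Appendix: Proof of Lemma 1

Restrict the outputs to the support of $W_0$. Write $\ell_x=W_x/W_0$, and let $\mathbb E_x$ denote expectation under $W_x$. With $\psi(r)=r\log r-r+1\ge0$, we have $D(x)=\mathbb E_0\psi(\ell_x)$. Put $\theta=1/T$.

### 1) Adding a noise floor

Let $W'_x=(1-\theta)W_x+\theta W_0$, with output $Y'$. For $s\ge-1$, Taylor's formula gives
$$\psi(1+s)=s^2\int_0^1\frac{1-v}{1+vs}\,dv,\qquad\psi(1+s)-\psi(1+(1-\theta)s)=s^2\int_0^1\frac{\min\{\theta,1-v\}}{1+vs}\,dv.$$
The first integrand is nonincreasing in $v$. The second equals the first times the nondecreasing function $\min\{\theta/(1-v),1\}$, whose integral is $\zeta:=(1+\log T)/T$. By Chebyshev's integral inequality, the difference lies between $0$ and $\zeta\psi(1+s)$.

Thus $f(P)=D(PW\|W_0)$ and $f'(P)=D(PW'\|W_0)$ satisfy $0\le f-f'\le\zeta f$. Now $I(M;Y)=\mathbb Ef(P_{X|M})-f(P_X)$, and likewise for $Y'$. By convexity of $f$,
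$$I(M;Y)\le I(M;Y')+\zeta\,\mathbb Ef(P_{X|M})\le I(M;Y')+\zeta\,\mathbb ED(X).$$
It remains to choose the private channel so that $I(M;Y')\le I(M;\tilde Y)$.

### 2) Choosing the precisions

For $x\in[K]$, choose a step function $y_x$ on $(0,1)$ such that $y_x(U)\sim W_x$ for uniform $U$ and $\ell_x(y_x(u))$ is nonincreasing. Let $\rho_x(u)=\log\ell_x(y_x(u))$ if this exceeds $1$, and let $\rho_x(u)=0$ otherwise. Since $\psi(r)\ge\frac13r\log r$ for $r\ge e$,
$$u\rho_x(u)\le\int_0^1\rho_x\le3D(x).\tag{14}$$
In particular, $\rho_x(u)>0$ implies $u\le3D(x)$.

If $D(x)>0$, put $s_x=\log(15T\mu_x/D(x))\ge\log15$ and
$$\tau_x(u)=2\rho_x(u)\mathbf 1\{\rho_x(u)>T+s_x\},\qquad\tau'_x(u)=\min\{T,\rho_x(u)\}+2s_x\mathbf 1\{u\le400D(x)\}.$$
If $D(x)=0$, put $\tau_x=\tau'_x=0$.

By (14), the functions $\tau_x$ satisfy (4). By (14) and $D(x)\le\mu_x$, we also have $\tau'_x\le\bar\tau_x$. We may therefore degrade the common channel to have precisions $\tau'_x$. All functions of the labels below are then step functions with fixed breakpoints, so $\tilde Y$ may be treated as finite-valued.

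### 3) Nested functions with prescribed means

Fix a real function $g$ on the outputs of $W$. Let $\bar W_x$ be $W_x$ conditioned on $\{\ell_x\le e\}$, or $W_0$ if that event has probability zero. Note that $\bar W_0=W_0$. Let $\bar g_x$ and $\sigma_x$ be the mean and standard deviation of $g$ under $\bar W_x$.

**Claim.** *There are step functions $b_0,\dots,b_K$ on $(0,1)$ such that $b_x(U)$ has mean $\bar g_x$ and standard deviation at most $\sigma_x$, and $b_x(u)=b_0(u)$ for $u>400D(x)$.*

If $D(x)\ge1/400$, take $b_x$ constant. If $D(x)=0$, take $b_x=b_0$. List the remaining symbols by nondecreasing $D(x)$, and put $0$ at the front.

We have $(\sqrt r-1)^2\le\psi(r)$ for all $r\ge0$, and $1\le\psi(r)$ for $r\ge e$. Hence
$$\big\|\sqrt{W_0}-\sqrt{W_x}\,\mathbf 1\{\ell_x\le e\}\big\|_2^2\le D(x).$$
For a listed $x$, the angle between the unit vectors $\sqrt{\bar W_x}$ and $\sqrt{W_0}$ is therefore at most $\arcsin\sqrt{D(x)}$.

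Let $x'$ precede $x$ in the list. The angle $\alpha$ between $\mathbf a=\sqrt{\bar W_x}$ and $\mathbf a'=\sqrt{\bar W_{x'}}$ is at most $2\arcsin\sqrt{D(x)}$. We use the standard identity
$$(\bar g_x-\bar g_{x'})\langle\mathbf a,\mathbf a'\rangle=\langle\mathbf a,(g-\bar g_{x'})\mathbf a'\rangle-\langle(g-\bar g_x)\mathbf a,\mathbf a'\rangle.$$
The vector $(g-\bar g_x)\mathbf a$ is orthogonal to $\mathbf a$ and has norm $\sigma_x$, and likewise for $x'$. As $D(x)<1/400$, it follows that
$$|\bar g_x-\bar g_{x'}|\le(\sigma_x+\sigma_{x'})\tan\alpha\le\tfrac{20}9\sqrt{D(x)}\,(\sigma_x+\sigma_{x'}).\tag{15}$$

Call $0$ an *anchor*. Scanning the list, call a symbol an anchor if its $\sigma$ is less than half that of the latest anchor. For listed $x\ne0$, let $x^-$ be the last anchor strictly before $x$, and put
$$e_x(u)=\frac{\bar g_x-\bar g_{x^-}}{400D(x)}\,\mathbf 1\{u\le400D(x)\}.$$
Then $e_x(U)$ has mean $\bar g_x-\bar g_{x^-}$. By (15), its standard deviation is at most $(\sigma_x+\sigma_{x^-})/9$.

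For the last anchor, let $b_x$ be the constant $\bar g_x$. Impose $b_x=b_{x^-}+e_x$ for all listed $x\ne0$. These relations form a tree, so they determine all the functions, with the required means. The path from $x$ to $0$ passes only through earlier symbols, so $b_x=b_0$ beyond $400D(x)$.

For an anchor $x$, summing over the later anchors bounds the standard deviation of $b_x(U)$ by
$$\tfrac19\cdot\tfrac32\,\sigma_x\big(1+\tfrac12+\tfrac14+\cdots\big)=\tfrac13\sigma_x.$$
For any other listed $x$ we have $\sigma_{x^-}\le2\sigma_x$, so the standard deviation is at most $\frac23\sigma_x+\frac13\sigma_x$. This proves the Claim.

### 4) An unbiased estimator

Let $U_1,\dots,U_K$ be the private labels and $U',U''$ the two common labels. Let $p_x$ be the length of the initial interval on which $\tau_x>0$. Put $\hat U_x=U_x$ if $\tau_x(U_x)>0$, and $\hat U_x=p_x+(1-p_x)U'$ otherwise. Then $\hat U_x$ is uniform and independent of $U''$. Define $\beta_0=b_0(U'')$ and, for $x\in[K]$,
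$$\beta_x=\begin{cases}g(y_x(\hat U_x))&\text{if }\rho_x(\hat U_x)>0,\\ b_x(U'')&\text{otherwise.}\end{cases}$$
By the Claim, $\mathbb E\beta_x=\mathbb E_xg$ and $\mathbb E\beta_x^2\le\mathbb E_xg^2$ for all $x$, including $0$. For $x\in[K]$ we also have
$$\mathbb E\big[\beta_x^2e^{-\rho_x(\hat U_x)}\big]\le\mathbb E_0[g^2;\ell_x>e]+\mathbb E_x[g^2;\ell_x\le e]\le e\,\mathbb E_0g^2.\tag{16}$$

Let $\Lambda$ be the intersection of the three lists. It is a list with precisions $w_x=\tau_x(U_x)+\tau'_x(U')+\tau'_x(U'')$. We claim that
$$\beta_x\ne\beta_0\quad\Longrightarrow\quad w_x\ge\rho_x(\hat U_x)+s_x.\tag{17}$$
The hypothesis forces $D(x)>0$, and there are three cases.

- If $\tau_x(U_x)>0$, then $\tau_x(U_x)=2\rho_x(\hat U_x)\ge\rho_x(\hat U_x)+s_x$.
- If $\tau_x(U_x)=0$ and $\rho_x(\hat U_x)>0$, then $U'\le\hat U_x\le3D(x)$ and $\rho_x(\hat U_x)\le\min\{T+s_x,\rho_x(U')\}$. So $\tau'_x(U')\ge\rho_x(\hat U_x)+s_x$.
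- If $\rho_x(\hat U_x)=0$, then $b_x(U'')\ne b_0(U'')$. So $U''\le400D(x)$ and $\tau'_x(U'')\ge s_x$.

Now define a function of $\tilde Y$ by
$$\tilde g=\beta_0+\sum_{x:\,\beta_x\ne\beta_0}(\beta_x-\beta_0)\,\frac{\mathbf 1\{x\in\Lambda\}-e^{-w_x}}{1-e^{-w_x}}.$$
Given the labels and $X=x$, its mean is $\beta_x$. By (17), its conditional variance is at most
$$\sum_{x':\,\beta_{x'}\ne\beta_0}\frac{(\beta_{x'}-\beta_0)^2}{e^{w_{x'}}-1}\le4\sum_{x':\,D(x')>0}e^{-s_{x'}}\Big(\beta_{x'}^2e^{-\rho_{x'}(\hat U_{x'})}+\beta_0^2\Big).$$
The hypothesis of the lemma gives $\sum_{x'}e^{-s_{x'}}\le\theta/15$. By (16) and $4(e+1)<15$, the expectation of the right side is at most $\theta\,\mathbb E_0g^2$. Therefore
$$\mathbb E[\tilde g|X=x]=\mathbb E_xg,\qquad\mathbb E[\tilde g^2|X=x]\le\mathbb E_xg^2+\theta\,\mathbb E_0g^2.$$

If $\mathbb E_0g=0$, it follows that under every input $(1-\theta)\tilde g$ has the same mean as $g(Y')$ and no larger second moment. By adding constants, every $g$ has a function of $\tilde Y$ with these two properties.

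### 5) Completing the proof

Let $\tilde W$ be the channel from $X$ to $\tilde Y$. For an input distribution $P$ of full support and a zero-sum vector $v$,
$$-\frac{d^2}{dt^2}I(P+tv,W')\Big|_{t=0}=\sum_y\frac{(vW')(y)^2}{(PW')(y)}=\max_g\sum_x\Big(2v_x\,\mathbb E[g(Y')|X=x]-P(x)\,\mathbb E[g(Y')^2|X=x]\Big).$$
The same formula holds for $\tilde W$, and by Step 4 its maximum is at least as large. So $I(P,\tilde W)-I(P,W')$ is concave in $P$. Since $I(M;Y')=I(P_X,W')-\mathbb EI(P_{X|M},W')$, and likewise for $\tilde Y$, Jensen's inequality gives $I(M;Y')\le I(M;\tilde Y)$. Together with Step 1, this proves (5). ∎
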